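\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{The price of append-only source coding:\\
sharp redundancy orders for injective and boundedly ambiguous codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
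\maketitle

\begin{abstract}
A binary source code is \emph{sequential} if reading a symbol can only append bits to the output. It has \emph{ambiguity} $L$ if at most $L$ source strings, of whatever lengths, share a codeword. For $L=1$ these are the codes which, like the example of Dalai and Leonardi, work by concatenation and are injective on all admissible strings, so that the stored bits can be decoded after every symbol. For every source on a countable alphabet whose next-symbol probabilities are at most $\eps$, we construct a sequential code of ambiguity $L$ with
\[
\EE[|C(X_1^n)|]\le H(X_1^n)+n\log_2(1+\eps^{2L})+\log_2\bigl(n(n+1)\bigr)\qquad(n\ge1).
\]
Conversely, for every $\eps\le1/2$ and every $L$ there is a finite memoryless source with probabilities at most $\eps$ on which every such code asymptotically loses at least
\[
\left(\frac{c\,\eps^2}{\min\{L,\log_2(1/\eps)\}}\right)^{L}
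\]
bits per symbol, where $c>0$ is absolute. Hence the worst-case redundancy is $\Theta(\eps^{2L})$ for each fixed $L$. For injective codes it is $\Theta(\eps^2)$, whereas for Huffman codes it does not tend to zero with $\eps$. For fixed $\eps\le1/2$, worst-case redundancy $\eta$ requires $\log_2\log_2(1/\eta)+O(1)$ termination bits, and this many suffice. Finally, for geometric sources of ratio greater than $1/2$, the construction gives an injective sequential code whose expected length is below the block entropy at every blocklength.
\end{abstract}

\section{Introduction}
If every source symbol is encoded through one fixed table, McMillan's theorem \cite{McMillan56} implies that no uniquely decodable code for a memoryless source improves on Huffman's. Gallager \cite{Gallager78} bounded the Huffman redundancy by $p_{\max}+0.0861$ bits per symbol, where $p_{\max}$ is the largest symbol probability. Uniform sources show that a loss of about $0.086$ persists as $p_{\max}\to0$. Dalai and Leonardi \cite{DalaiLeonardi} proposed to require only that distinct finite strings produced by the source receive distinct codewords. For a four-symbol Markov source they gave a code which works by concatenation, is injective in this sense, and has expected length below the block entropy at every blocklength.

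Della Fiore \cite{DellaFiore} recently improved on that code by listing all admissible strings in order of decreasing probability and assigning binary words in shortlex order. The shortlex code gives up concatenation: it maps $A$ to $0$ and $AA$ to $10$, so a new symbol may force the encoder to rewrite its output. This leaves open what can be done, for a general source, when both features of the Dalai--Leonardi code are kept. Such a code maintains a compressed file that is only ever appended to and that can be decoded at any moment, with no flush and no record of the number of symbols. As in \cite{DalaiLeonardi,DellaFiore}, the decoder sees where the file ends. How close to the entropy can the file be?

We study this question in a graded form. Call a code \emph{sequential} if $C(u)$ is always a prefix of $C(ux)$, and say that it has \emph{ambiguity} $L$ if no binary word has more than $L$ preimages. The case $L=1$ is the one just described. Ambiguity $2^r$ means that $r$ termination bits, written when the file is closed, restore injectivity. The encoder may use any amount of memory and computation. Let $\rho_L^*(\eps)$ be the least asymptotic redundancy per symbol of these codes, in the worst case over finite memoryless sources with $p_{\max}\le\eps$.

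The closest earlier work restricts the decoding delay. Almost instantaneous codes \cite{YTH15} beat Huffman codes by switching between code tables. With two tables their worst-case redundancy is $1/2$, and it is at most $1/4$ when $p_{\max}<1/2$ \cite{HYH17}. In the general form of these codes \cite{SKM}, the encoder writes a termination word and the decoder is told the number of symbols. Shayevitz, Meron, Feder and Zamir \cite{SMFZ14} showed that a delay of $d$ source symbols allows redundancy $(\sum_xp(x)^2)^d$, up to subexponential factors. They also proved a lower bound of exponential order $(p_{\min}/|\mathcal X|)^{8d}$ for almost all sources on an alphabet $\mathcal X$, by finding probabilities that the encoder cannot match. Their encoders use nested intervals and have ambiguity $O(d)$, so exponential decay in $L$ is implicit in their work. Our upper bound replaces $\sum_xp(x)^2$ by the smaller number $p_{\max}^2$, which doubles the exponent for uniform sources. Their converse does not cover our codes, since even the injective code with table $\{0,01,11\}$ has unbounded delay.

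Our main result is that, for all $0<\eps\le1/2$ and $L\ge1$,
\begin{equation}\label{eq:main}
\left(\frac{c\,\eps^2}{\min\{L,\log_2(1/\eps)\}}\right)^{L}\le\rho_L^*(\eps)\le\log_2(1+\eps^{2L}),
\end{equation}
with an absolute constant $c>0$. In particular,
\[
\rho_1^*(\eps)=\Theta(\eps^2),
\]
and each further unit of ambiguity gains exactly two more powers of $\eps$. The upper bound holds for arbitrary sources with memory whose next-symbol probabilities are at most $\eps$. With no restriction on the probabilities, the worst-case redundancy is exactly $1/L$.

The source used for the lower bound depends on $\eps$ and $L$. We also show that the optimal redundancy is $2^{-\Theta(L)}$ for each fixed uniform source whose size is not a power of two. On the other hand, for certain infinite alphabets, including geometric laws of ratio greater than $1/2$, our injective code has expected length below the block entropy for every $n$. Thus the Dalai--Leonardi phenomenon occurs for sources that have no memory, no forbidden transitions and non-dyadic probabilities.

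Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:code} builds the code one binary word at a time, by cutting a set of source strings into two halves of nearly equal probability. Section~\ref{sec:count} contains the main idea of the converse. The probability of an output word is a sum of probabilities of source strings, and ambiguity limits the average number of terms. A number with a large digit sum therefore cannot be the probability of most words. Section~\ref{sec:hard} constructs a source that drives every efficient encoder through such numbers at a steady rate.

\section{Sources and sequential codes}\label{sec:def}
Let $(X_i)_{i\ge1}$ be a source on a finite or countable alphabet $\mathcal X$. Write $P(u):=\PP(X_1^{|u|}=u)$, and let $\mathcal A$ be the set of \emph{admissible} strings, those with $P(u)>0$. It includes the empty string $\varnothing$. The \emph{children} of $u$ are the admissible strings $ux$ with $x\in\mathcal X$, and $P(x\mid u):=P(ux)/P(u)$. The prefix order is denoted by $\preceq$, and $\log$ means $\log_2$. Following \cite{DellaFiore}, we call $K(u):=-\log P(u)$ the information cost of $u$.

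\begin{definition}[Sequential code]
A mapping $C:\mathcal A\to\{0,1\}^*$ is \emph{sequential} if $C(\varnothing)=\varnothing$ and $C(u)\preceq C(v)$ whenever $u\preceq v$. It has \emph{ambiguity} $L$ if $|C^{-1}(w)|\le L$ for every $w\in\{0,1\}^*$.
\end{definition}

Put $\ell_n:=|C(X_1^n)|$ and $K_n:=K(X_1^n)$, so that $\EE[K_n]=H(X_1^n)$. The $n+1$ prefixes of $X_1^n$ are mapped to prefixes of $C(X_1^n)$. Hence
\begin{equation}\label{eq:speed}
n+1\le L(\ell_n+1).
\end{equation}

\begin{definition}[Optimal redundancy]
For a memoryless source with law $p$ on a finite alphabet, let
\[
\rho_L(p):=\inf_C\ \liminf_{n\to\infty}\frac{\EE[\ell_n]}{n}-H(p),
\]
where $C$ ranges over the sequential codes of ambiguity $L$. Let $\rho_L^*(\eps)$ be the supremum of $\rho_L(p)$ over all such $p$ with $p_{\max}\le\eps$.
\end{definition}

All our bounds remain true, with the same proofs, if the lower limit is replaced by the upper limit.

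\begin{remark}[Either requirement alone is free]
Suppose that all next-symbol probabilities are at most $1/2$. Induction on the source tree shows that at most $2/t-1$ strings have probability at least $t$, for $0<t\le1$. So the shortlex code is injective and has $|C(u)|\le K(u)+1$.

Alternatively, let $C(u)$ name the smallest dyadic interval containing the arithmetic-coding interval of $u$. This code is sequential and has $|C(u)|\le K(u)$. It is injective on strings of each fixed length, because the midpoint of the dyadic interval is interior to the interval of $u$. A loss that is linear in $n$ can thus arise only when concatenation is combined with a restriction across different lengths.
\end{remark}

The quality of our code is governed by how well subsets of the alphabet approximate a prescribed probability.

\begin{definition}[Gap]
The \emph{gap} of a distribution $p$ with positive probabilities $p_1\ge p_2\ge\cdots$ is
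\[
\gamma(p):=\sup_i\Bigl(p_i-\sum_{j>i}p_j\Bigr)^+ .
\]
\end{definition}

Clearly $\gamma(p)\le p_{\max}$. The next lemma is Kakeya's greedy argument for subsums of a series \cite{Kakeya14}.

\begin{lemma}[Subset sums]\label{lem:subset}
For every $t\in[0,1]$ there are sets of symbols $E^-$ and $E^+$ such that
\[
p(E^-)\le t\le p(E^+)\le p(E^-)+\gamma(p).
\]
\end{lemma}

\begin{proof}
Let $R_i:=\sum_{j\ge i}p_j$. Scan the symbols in order, keeping a residual target $t_i\in[0,R_i]$, with $t_1=t$. If $t_i\ge p_i$, select $i$ and put $t_{i+1}=t_i-p_i$. Otherwise, if $t_i\le R_{i+1}$, skip $i$ and put $t_{i+1}=t_i$.

In the remaining case $R_{i+1}<t_i<p_i$, and we stop. Adding $\{j:j>i\}$ to the selected symbols gives $E^-$, and adding $\{i\}$ instead gives $E^+$. If this case never occurs, the residual target tends to zero and the selected symbols have probability exactly $t$.
\end{proof}

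\section{The splitting code on admissible strings}\label{sec:code}
In this section the source is arbitrary. Fix $L\ge1$, $\eps\in(0,1]$ and $\gamma\in[0,\eps]$ such that
\begin{equation}\label{eq:hyp}
\max_xP(x\mid u)\le\eps,\qquad \gamma\bigl(P(\cdot\mid u)\bigr)\le\gamma\qquad(u\in\mathcal A).
\end{equation}
The second condition follows from the first when $\gamma=\eps$. Let $\beta\ge1$ be the solution of
\begin{equation}\label{eq:beta}
(\beta-1)\sum_{i=0}^{L-1}(\beta/\eps)^i=\eps^{L-1}\gamma^2 .
\end{equation}
Keeping only the last term of the sum, or using $\eps\le1$, we obtain respectively
\begin{equation}\label{eq:beta-bounds}
\beta\le1+\eps^{2L-2}\gamma^2\le1+\eps^{2L},\qquad \beta^L\le2 .
\end{equation}
Put $f(0):=1$ and $f(n):=\beta^{-n}/n$ for $n\ge1$. The differences $\Delta(n):=f(n)-\beta f(n+1)$ satisfy
\[
\Delta(0)=0,\qquad \Delta(n)=\frac{\beta^{-n}}{n(n+1)}\quad(n\ge1).
\]

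We shall attach to each binary word $w$ a prefix-free set $S(w)\subset\mathcal A$. Its \emph{mass} and its \emph{potential} are
\[
\mu(w):=\sum_{u\in S(w)}P(u),\qquad
\Psi(w):=2^{|w|}\mu(w)\sum_{u\in S(w)}P(u)f(|u|).
\]
The construction expands a most probable string, as in Tunstall's algorithm \cite{Tunstall67}, and then makes a balanced cut, as in Fano's \cite{Fano49}. The rounding in the cut is chosen by the method of conditional expectations \cite{AlonSpencer}.

\begin{definition}[Splitting code]
Put $S(\varnothing):=\{\varnothing\}$. If $S(w)$ is empty, so are $S(w0)$ and $S(w1)$. Otherwise let $\mu=\mu(w)$ and form two sides, labelled $0$ and $1$, as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Set aside a most probable string $u_1\in S(w)$. Distribute the other strings so that each side has mass at most $\mu/2$.
\item For $i=1,\dots,L-1$, replace $u_i$ by its children. Set one child $u_{i+1}$ aside, and distribute the others so that each side still has mass at most $\mu/2$.
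\item Side $0$ now has mass $\mu/2-tP(u_L)$ for some $t\in[0,1]$. Apply Lemma~\ref{lem:subset} to $P(\cdot\mid u_L)$ and $t$. Given $E\in\{E^-,E^+\}$, put the children $u_Lx$ with $x\in E$ on side $0$ and the other children on side $1$. Call the resulting sides $S(w0)$ and $S(w1)$, and choose $E$ to minimize $\Psi(w0)+\Psi(w1)$.
\item Define $C(u_1)=\dots=C(u_L):=w$.
\end{enumerate}
\end{definition}

To carry out (i), deal the strings alternately in order of decreasing probability. The masses of the two sides then differ by at most $P(u_1)$, so neither exceeds $\mu/2$. In (ii), if one side already has mass $\mu/2$, set any child aside and put the rest on the other side. Otherwise add children to side $0$ until the next one would raise its mass above $\mu/2$. Set that child aside and put the rest on side $1$.

The point of step (iii) is that a rounding error of size $\gamma$ costs only $\gamma^2$.

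\begin{lemma}[One-step inequality]\label{lem:step}
If $S(w)$ is nonempty, then
\[
\Psi(w)-\Psi(w0)-\Psi(w1)\ge2^{|w|}\sum_{i=1}^LP(u_i)^2\,\Delta(|u_i|).
\]
\end{lemma}

\begin{proof}
Write $P_i:=P(u_i)$ and $n_i:=|u_i|$. Choose $E\in\{E^-,E^+\}$ at random so that $\pi:=P(E\mid u_L)$ has mean $t$. Then $\Var(\pi)\le\gamma^2/4$. It suffices to prove the inequality in expectation.

For $b\in\{0,1\}$ let $F_b:=\sum_{u\in S(wb)}P(u)f(|u|)$. The sum $F_0+F_1$ does not depend on $E$, and $F_0-F_1$ equals $2P_Lf(n_L+1)\pi$ plus a constant. The two sides have masses $\mu/2\pm P_L(\pi-t)$. Therefore
\begin{align*}
2^{-|w|}\,\EE[\Psi(w0)+\Psi(w1)]
&=\mu(F_0+F_1)+2P_L\,\EE[(\pi-t)(F_0-F_1)]\\
&\le\mu(F_0+F_1)+P_L^2f(n_L+1)\gamma^2 .
\end{align*}
Replacing $u_i$ by its children lowers $\sum_uP(u)f(|u|)$ by $P_i(f(n_i)-f(n_i+1))$. Hence
\[
2^{-|w|}\Psi(w)-\mu(F_0+F_1)=\mu\sum_iP_i\Delta(n_i)+\mu(\beta-1)\sum_iP_if(n_i+1).
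\]
The first term on the right is at least $\sum_iP_i^2\Delta(n_i)$. For the second, we have
\[
P_i\ge\eps^{-(L-i)}P_L,\qquad f(n_i+1)\ge\beta^{L-i}f(n_L+1),\qquad \eps^{L-1}\mu\ge P_L .
\]
By \eqref{eq:beta}, the second term is thus at least $\mu P_Lf(n_L+1)\eps^{L-1}\gamma^2\ge P_L^2f(n_L+1)\gamma^2$. This proves the claim.
\end{proof}

Summing over the binary tree controls all blocklengths at once.

\begin{theorem}[Length of the splitting code]\label{thm:code}
Under \eqref{eq:hyp}, the splitting code is defined on all of $\mathcal A$, is sequential, and has ambiguity $L$. For every $n\ge1$,
\begin{equation}\label{eq:length}
\EE[\ell_n]\le H(X_1^n)+n\log\beta+\log\bigl(n(n+1)\bigr).
\end{equation}
If $\gamma=0$, then $|C(u)|\le K(u)$ for every $u\in\mathcal A$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} gives $\Psi(w)\le\Psi(\varnothing)=1$ for every $w$. Suppose that some admissible string receives no codeword, and let $u$ be a shortest one. Once its parent has been expanded, $u$ is passed down the binary tree forever. It then belongs to $S(w)$ for arbitrarily long $w$, contradicting $2^{|w|}P(u)^2f(|u|)\le\Psi(w)\le1$.

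So every string receives a codeword. It receives only one, since it is passed down a single branch and is removed when expanded. A child receives the codeword of its parent or an extension of it, and each word is used at most $L$ times.

Summing Lemma~\ref{lem:step} over all $w$ yields
\[
\sum_{n\ge1}\frac{\EE[2^{\ell_n-K_n}]}{n(n+1)\beta^n}
=\sum_{u\in\mathcal A}2^{|C(u)|}P(u)^2\Delta(|u|)\le1 .
\]
Each term is at most $1$, and Jensen's inequality gives \eqref{eq:length}. If $\gamma=0$, every cut is exact. Then $\mu(w)=2^{-|w|}$ for all $w$, and $P(u)\le\mu(C(u))=2^{-|C(u)|}$.
\end{proof}

\begin{remark}[A numerical example]
For independent uniform decimal digits, the Huffman code loses $3.4-\log10>0.078$ bits per digit. The injective splitting code asymptotically loses at most $\log1.01<0.0144$. With one termination bit the loss is below $1.45\cdot10^{-4}$, and with two it is below $1.45\cdot10^{-8}$. The construction assumes exact arithmetic on source probabilities and is not claimed to be finite-state.
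\end{remark}

When the gap vanishes, we recover the behavior of the Dalai--Leonardi example.

\begin{corollary}[Negative redundancy without constraints]\label{cor:negative}
Let the source be memoryless, with finite entropy and $\gamma(p)=0$. Suppose that the ratio of two positive probabilities $p(x)/p(y)$ is not an integer power of $2$. Then there are an injective sequential code and a constant $\kappa>0$ such that
\[
\EE[|C(X_1^n)|]\le H(X_1^n)-\kappa\qquad(n\ge1).
\]
This applies to $p_i=(1-q)q^{i-1}$ for $1/2<q<1$, and to $p_i\propto i^{-s}$ for $1<s\le3/2$, where $i\ge1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:code} with $L=1$ gives $\ell_n\le\lfloor K_n\rfloor$. Let $\kappa_0>0$ be the distance from $\log(p(x)/p(y))$ to $\ZZ$. For each $u$, one of $K(ux)$ and $K(uy)$ has fractional part at least $\kappa_0$. So $\kappa=\kappa_0\min\{p(x),p(y)\}$ works.

In both examples the entropy is finite and $p_1/p_2$ is not an integer power of $2$. The gap vanishes because $\sum_{j>i}q^{j}\ge q^{i}$ in the first example, and $\sum_{j>i}j^{-s}\ge2(i+1)^{1-s}\ge i^{-s}$ in the second.
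\end{proof}

\section{A counting bound for sequential codes}\label{sec:count}
From now on the source is memoryless, with a positive law $p$ on $M\ge2$ symbols, and $C$ is any sequential code of ambiguity $L$. Put
\[
z:=L(M-1).
\]
By \eqref{eq:speed}, the words $C(X_1^n)$ converge to an infinite binary sequence. Let $W_k$ be its prefix of length $k$.

Call $u$ \emph{pending} at $w$ if $w\preceq C(u)$ and no proper prefix of $u$ has this property. We now write $S(w)$ for the set of strings pending at $w$, and put
\[
Z(w):=|S(w)|,\qquad \mu(w):=\sum_{u\in S(w)}P(u)=\PP(W_{|w|}=w).
\]

\begin{lemma}[Few pending strings]\label{lem:count}
For every binary word $w$ and every $T\ge1$,
\[
Z(w)\le1+z|w|,\qquad 2^{-T}\sum_{y\in\{0,1\}^T}Z(wy)\le z+2^{-T}Z(w).
\]
\end{lemma}

\begin{proof}
Start from $S(w)$. As long as the set contains a string whose codeword is exactly $w$, replace that string by its $M$ children. There are at most $L$ replacements. The final set consists of the prefix-minimal strings whose codeword strictly extends $w$, so it is the disjoint union of $S(w0)$ and $S(w1)$. Thus $Z(w0)+Z(w1)\le Z(w)+z$. Both claims follow by iteration, using $Z(\varnothing)=1$.
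\end{proof}

The converse will show that the output bits cannot be too close to fair coin tosses. The following lemma turns such a statement into a bound on the rate.

\begin{lemma}[From output entropy to rate]\label{lem:rate}
Let $0<b<1$ and $B\ge0$. Suppose that $H(W_k)\le(1-b)k+B$ for all $k\ge1$ and all sequential codes of ambiguity $L$. Then every such code satisfies
\[
\liminf_{n\to\infty}\frac{\ell_n}{n}\ge\frac{H(p)}{1-b}\qquad\text{almost surely}.
\]
In particular, $\rho_L(p)\ge bH(p)$.
\end{lemma}

\begin{proof}
Fix $k$, and let $V$ be the shortest source prefix with $|C(V)|\ge k$. Then $|V|\le Lk$ by \eqref{eq:speed}, and $V\in S(W_k)$. Wald's identity and Lemma~\ref{lem:count} give
\[
\EE[|V|]=\frac{H(V)}{H(p)}\le\nu_k:=\frac{(1-b)k+B+\log(1+zk)}{H(p)} .
\]
Let $n_0=0$, and let $n_{i+1}$ be the first $n$ with $\ell_n\ge\ell_{n_i}+k$. For any $u$, deleting the prefix $C(u)$ from $C(uv)$ defines a sequential code of ambiguity $L$ in the variable $v$. Hence $n_{i+1}-n_i$ is bounded by $Lk$ and has conditional mean at most $\nu_k$ given $X_1^{n_i}$.

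The strong law for bounded martingale differences gives $\limsup n_i/i\le\nu_k$ almost surely. Since $\ell_n\ge ik$ for $n\ge n_i$, we get $\liminf\ell_n/n\ge k/\nu_k$. Now let $k\to\infty$. The last assertion follows from Fatou's lemma.
\end{proof}

Assume from here on that \emph{all symbol probabilities are integer powers of one number} $\theta\in(0,1)$. Then $\mu(w)$ is a sum of $Z(w)$ powers of $\theta$. Fix $\sigma\in(0,1]$ and $g\in(0,1/2]$.

\begin{definition}[Forbidden values and schedules]
A number $x>0$ is \emph{forbidden} if the interval $[(1-g)x,(1+g)x]$ contains no sum of at most $(1+\sigma)z$ integer powers of $\theta$, repetitions being allowed. A \emph{schedule} with bound $T_1$ assigns to each $w$ with $\mu(w)>0$ an integer $T(w)\le T_1$ such that
\[
2^{T(w)}\ge14/\sigma,\qquad 2^{-T(w)}\mu(w)\text{ is forbidden}.
\]
\end{definition}

The set of forbidden numbers is invariant under multiplication by integer powers of $\theta$. A schedule points to a future depth at which fair output bits would produce a forbidden probability.

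Given a schedule and a word $w$ with $\mu(w)>0$, write $T=T(w)$ and define
\[
R_w(y):=\frac{2^{T}\mu(wy)}{\mu(w)}\quad(y\in\{0,1\}^T),\qquad
D(w):=2^{-T}\sum_yR_w(y)\ln R_w(y).
\]
Thus $D(w)$ is the divergence, in nats, of the next $T$ output bits from the uniform law. We write $\EE_w$ for expectation over $y$ with the probabilities $\mu(wy)/\mu(w)$, so that $D(w)=\EE_w[\ln R_w]$.

Cut the output at the times $\tau_0=0$ and $\tau_{i+1}=\tau_i+T(W_{\tau_i})$. For a fixed $k\ge1$, let
\[
I:=\min\{i:\tau_i\ge k\},\qquad W:=W_{\tau_I},\qquad \mathcal D:=\EE\Bigl[\sum_{i<I}D(W_{\tau_i})\Bigr].
\]
The index $I$ is bounded, and the event $\{i<I\}$ is determined by $W_{\tau_i}$. So inequalities for one block that hold under $\EE_w$ may be summed over $i<I$. In particular $\mathcal D=\EE[\ln(2^{|W|}\mu(W))]$. Since $|W|\le k+T_1$ and $\mu(W)\le\mu(W_k)$, it follows that
\begin{equation}\label{eq:D}
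0\le\mathcal D\le k-H(W_k)+T_1 .
\end{equation}

An encoder may pass a single forbidden value cheaply by holding many pending strings. The next lemma shows that it cannot keep doing so.

\begin{lemma}[Cost of a schedule]\label{lem:schedule}
For every schedule and every $k\ge1$,
\[
\EE[I]\le\frac{26}{\sigma g^2}\,\mathcal D .
\]
\end{lemma}

\begin{proof}
Fix $w$ with $\mu(w)>0$, and put $U(w):=\ln(z+Z(w))$. Jensen's inequality and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:U}
\EE_w[U(wy)]-U(w)-D(w)
=\EE_w\Bigl[\ln\frac{z+Z(wy)}{R_w(y)\,(z+Z(w))}\Bigr]
\le\ln\frac{2z+Z(w)/4}{z+Z(w)} .
\end{equation}

\smallskip\noindent\emph{Case $Z(w)>7z$.} The right-hand side of \eqref{eq:U} is at most $-\ln2$.

\smallskip\noindent\emph{Case $Z(w)\le7z$.} The right-hand side is at most $\ln2$. By Lemma~\ref{lem:count}, the uniform average of $Z(wy)$ is at most $(1+\sigma/2)z$. Markov's inequality shows that $Z(wy)\le(1+\sigma)z$ for at least a fraction $\sigma/4$ of the words $y$. For these words $|R_w(y)-1|>g$, because $2^{-T}\mu(w)$ is forbidden.

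Now $D(w)$ is the uniform average of $R_w\ln R_w-R_w+1$. This expression is nonnegative, and it is at least $g^2/3$ when $|R_w-1|\ge g$. Hence $D(w)\ge\sigma g^2/12$.

\smallskip
In both cases,
\[
\ln2+\EE_w[U(wy)]-U(w)\le\Bigl(1+\frac{24\ln2}{\sigma g^2}\Bigr)D(w).
\]
Sum over the blocks, use $U(W)\ge\ln(z+1)=U(\varnothing)$, and divide by $\ln2$.
\end{proof}

To find forbidden values we use a simple fact about carries. For an integer $m\ge2$, a sum of $Z$ integer powers of $m$ has a terminating base-$m$ expansion with digit sum at most $Z$. Indeed, each carry replaces $m$ terms by one. A first application concerns a fixed source.

\begin{proposition}[Uniform sources]\label{prop:uniform}
Let $p$ be uniform on $M$ symbols, where $M$ is not a power of $2$. There is a constant $A_M$ such that
\[
2^{-A_ML}\le\rho_L(p)\le\log(1+M^{-2L})\qquad(L\ge1).
\]
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:code} and \eqref{eq:beta-bounds}. For the lower bound take $\theta=1/M$, $\sigma=1$, $g=M^{-2L-1}/8$ and $\xi=1-4g$. Every number in $[1-8g,1)$ has base-$M$ digit sum at least $(2L+1)(M-1)>2z$. So $x$ is forbidden whenever $\ln x$ is within $g/2$ of $\ln\xi+\ZZ\ln M$.

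Let $\vartheta=\ln2/\ln M$, which is irrational, and let $\|\cdot\|$ denote the distance to $\ZZ$. Baker's theorem \cite[Thm.~3.1]{Baker75} gives a constant $A=A(M)$ such that $\|q\vartheta\|\ge Q^{-A}$ whenever $1\le q\le Q$ and $Q\ge2$. Take $Q=\lceil(\ln M)/g\rceil$. By Dirichlet's theorem, some $q\le Q$ has $\|q\vartheta\|\le1/Q$. The points $(4+iq)\vartheta$, for $0\le i\le\lceil Q^A\rceil$, then meet every closed arc of length $1/Q$ modulo $1$.

Hence every code has a schedule with bound $T_1=4+Q\lceil Q^A\rceil$. Since $I\ge k/T_1$, Lemma~\ref{lem:schedule} and \eqref{eq:D} give the hypothesis of Lemma~\ref{lem:rate} with $b=g^2/(26T_1)$ and $B=T_1$. For fixed $M$ we have $b=2^{-O(L)}$, as required.
\end{proof}

\section{A matching lower bound}\label{sec:hard}
The preceding proof waits a long time for each forbidden value. To obtain the exponent $2L$, we use many forbidden intervals and a source that sweeps through them in order. The source is a small perturbation of a uniform dyadic one.

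Fix integers $L\ge1$ and $a\ge12$, and put
\[
m:=2^a,\qquad \lambda:=\min\{L,a\},\qquad d:=L+\lfloor L/\lambda\rfloor-1 .
\]
Let $\sigma$ be the power of $2$ with $1/(16\lambda)<\sigma\le1/(8\lambda)$, and let
\[
g:=\frac{\sigma m^{-d}}{8}.
\]
Since $2^a\ge224a$, we have $m\ge14/\sigma$, and $\sigma m$ is an integer. Also
\begin{equation}\label{eq:d}
d+1\ge(1+4\sigma)L,\qquad 0\le d-L\le L/a .
\end{equation}

\begin{lemma}[The source]\label{lem:source}
There is a law $p$ on at most $(1+\sigma)m$ symbols whose probabilities are positive integer powers of $\theta=(1-\delta)/m$, where
\[
\frac{\sigma g}{4L}\le\delta\le\frac{g}{2L}.
\]
\end{lemma}

\begin{proof}
Put $\delta_0:=g/(2L)$, and let $j$ be the least integer with $m^{-j}\le\delta_0$. Then $j\ge2$ and $x:=\delta_0m^j\in[1,m)$. The integer $s:=\lceil\sigma x\rceil$ satisfies $\sigma x\le s\le\min\{x,\sigma m\}$.

Let $\theta>0$ solve $m\theta+s\theta^j=1$. Give $m$ symbols probability $\theta$, and $s$ symbols probability $\theta^j$. Then $\delta:=1-m\theta$ satisfies $\delta=sm^{-j}(1-\delta)^j\le\delta_0$. Moreover $(1-\delta)^j\ge1-jm^{1-j}\ge1/2$, so $\delta\ge\sigma\delta_0/2$.
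\end{proof}

We work with this source. Consider the numbers in $[0,1)$ whose first $d+1$ base-$m$ digits are all at least $(1-\sigma)m$. They form
\[
Q:=(\sigma m)^d
\]
intervals $[\xi-4g,\xi+4g)$, one for each choice of the first $d$ digits. Let $\Xi$ be the set of their centers. These lie in $(7/8,1)$ and are at least $m^{-d}\ge64g$ apart.

\begin{lemma}[Forbidden intervals]\label{lem:forbidden}
If $\xi\in\Xi$ and $\ln x$ is within $g/2$ of $\ln\xi+\ZZ\ln\theta$, then $x$ is forbidden.
\end{lemma}

\begin{proof}
After scaling by a power of $\theta$, we may assume that $|x-\xi|\le g$. Suppose that a sum $Y=\sum_t\theta^{i_t}$ of $Z\le(1+\sigma)z$ terms lies in $[(1-g)x,(1+g)x]$. Then $|Y-\xi|\le2g$. In particular $Y<1$, so every $i_t$ is positive. Note that $Z\le(1+\sigma)^2Lm\le2Lm$.

For $i\ge1$ we have $0\le m^{-i}-\theta^i\le i\delta m^{-i}\le\delta/m$. Hence $Y':=\sum_tm^{-i_t}$ differs from $Y$ by at most $2L\delta\le g$, and so $|Y'-\xi|\le3g$. By \eqref{eq:d} and $\sigma\le1/8$, the digit sum of $Y'$ is at least
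\[
(d+1)(1-\sigma)m\ge(1+4\sigma)(1-\sigma)Lm>(1+\sigma)^2Lm\ge Z .
\]
This is impossible for a sum of $Z$ powers of $m$.
\end{proof}

It remains to show that the encoder cannot avoid these intervals. Passing them one by one is charged by Lemma~\ref{lem:schedule}, and jumping over many at once will be charged by Pinsker's inequality.

\begin{lemma}[Sweeping lemma]\label{lem:sweep}
The source of Lemma~\ref{lem:source} satisfies
\[
\rho_L(p)\ge\frac{\sigma^{d+5}}{2^{18}L\,m^{2d}} .
\]
\end{lemma}

\begin{proof}
Put $\alpha:=-\ln(1-\delta)$ and $\omega:=\ln2+\alpha/a$. Then
\[
\frac{\sigma g}{4L}\le\alpha\le g,\qquad a\omega=-\ln\theta,\qquad \ln2\le\omega\le1 .
\]
Fix a sequential code of ambiguity $L$. Define the \emph{phase} of a word with $\mu(w)>0$ by
\[
\phi(w):=\ln\mu(w)+\omega|w|=\ln\bigl(2^{|w|}\mu(w)\bigr)+\frac{\alpha}{a}|w| .
\]
Each fair output bit advances the phase by $\alpha/a$. Let
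\[
\mathcal G:=\{\ln\xi+i\omega:\ \xi\in\Xi,\ i\in\ZZ\}.
\]
This set has period $\omega$ and $Q$ points per period, and its points are at least $64g$ apart. Define its counting function by $N(0)=0$ and $N(t')-N(t)=|\mathcal G\cap(t,t']|$ for $t<t'$. Then
\begin{equation}\label{eq:N}
N(t)\ge Qt/\omega-Q\qquad(t\in\mathbb R).
\end{equation}

\smallskip\noindent\emph{(i) The schedule.}
Given $w$, let $\zeta=\ln\xi+i\omega$ be the least point of $\mathcal G$ with $\zeta\ge\phi(w)+2g$. The real numbers $T$ with
\[
\bigl|\phi(w)+T\alpha/a-\zeta\bigr|\le g/2
\]
form an interval of length $ga/\alpha\ge a$. Choose in it an integer $T=T(w)$ with $|w|+T\equiv i\pmod a$. Then
\[
\ln\bigl(2^{-T}\mu(w)\bigr)=\phi(w)+T\alpha/a-\omega(|w|+T)
\]
is within $g/2$ of $\ln\xi+\ZZ\ln\theta$. By Lemma~\ref{lem:forbidden}, $2^{-T}\mu(w)$ is forbidden. Moreover $g\le T\alpha/a\le2$. Hence $2^T\ge2^a\ge14/\sigma$, and we have a schedule with bound $T_1=2a/\alpha$.

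\smallskip\noindent\emph{(ii) Progress during one block.}
The interval $(\phi(w),\phi(w)+T\alpha/a]$ contains at most one point of $\mathcal G$ below $\zeta$, and none above $\zeta$. When $\mu(wy)>0$, we have $\phi(wy)=\phi(w)+T\alpha/a+\ln R_w(y)$. Therefore
\[
N(\phi(wy))-N(\phi(w))\le3+\frac{(\ln R_w(y))^+}{g}.
\]
Using $R\ln(1/R)\le1-R$ and then Pinsker's inequality, we get
\[
\EE_w[(\ln R_w)^+]\le D(w)+2^{-T}\sum_y(1-R_w(y))^+\le D(w)+\sqrt{D(w)/2}.
\]
Since $\sqrt{D(w)/2}\le g+D(w)/(8g)$, it follows that
\begin{equation}\label{eq:progress}
\EE_w[N(\phi(wy))]-N(\phi(w))\le4+\frac{2D(w)}{g^2}.
\end{equation}

\smallskip\noindent\emph{(iii) Total progress.}
Fix $k$ and sum \eqref{eq:progress} over the blocks. Since $\phi(\varnothing)=0$, Lemma~\ref{lem:schedule} gives
\[
\EE[N(\phi(W))]\le4\,\EE[I]+\frac{2\mathcal D}{g^2}\le\frac{106}{\sigma g^2}\,\mathcal D .
\]
On the other hand, $\EE[\phi(W)]=\mathcal D+(\alpha/a)\EE[|W|]\ge\alpha k/a$. By \eqref{eq:N} and $\omega\le1$,
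\[
\EE[N(\phi(W))]\ge Q\alpha k/a-Q .
\]
Together with \eqref{eq:D}, these bounds give
\[
H(W_k)\le(1-b)k+T_1+Q,\qquad b:=\frac{\sigma g^2Q\alpha}{106\,a}\in(0,1).
\]
The constants do not depend on the code, so Lemma~\ref{lem:rate} applies. All symbol probabilities are below $2^{-a}$, and thus $H(p)\ge a$. We conclude that
\[
\rho_L(p)\ge ab\ge\frac{\sigma^2g^3Q}{424\,L}=\frac{\sigma^{d+5}m^{-2d}}{424\cdot512\,L},
\]
which implies the claim.
\end{proof}

We can now compare the two bounds.

\begin{theorem}[Worst-case redundancy]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $0<\eps\le1/2$ and all $L\ge1$,
\[
\left(\frac{c\,\eps^2}{\min\{L,\log(1/\eps)\}}\right)^{L}\le\rho_L^*(\eps)\le\log(1+\eps^{2L}).
\]
In particular, as $\eps\to0$, we have $\rho_L^*(\eps)=\Theta(\eps^{2L})$ for each fixed $L$, and $\rho_L^*(\eps)=\eps^{(2+o(1))L}$ uniformly in $L$. Moreover, $\rho_L^*(1)=1/L$ for every $L\ge1$.
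\end{theorem}

\begin{proof}
Theorem~\ref{thm:code} and \eqref{eq:beta-bounds} give the upper bound, and also $\rho_L^*(1)\le1/L$. By \eqref{eq:speed} we have $\rho_L(p)\ge1/L-H(p)$. Letting $H(p)\to0$ gives $\rho_L^*(1)=1/L$.

For the lower bound take $a=\max\{12,\lceil\log(1/\eps)\rceil\}$. The source of Lemma~\ref{lem:source} then has $p_{\max}<2^{-a}\le\eps$. By \eqref{eq:d} and $\sigma\ge1/m$,
\[
(\sigma/m^2)^{d-L}\ge m^{-3L/a}=8^{-L}.
\]
Since $\sigma>1/(16\lambda)\ge1/(16L)$, Lemma~\ref{lem:sweep} yields
\[
\rho_L(p)\ge2^{-38}L^{-6}(128\,\lambda m^2)^{-L}\ge(2^{51}\lambda m^2)^{-L}.
\]
Finally, $m\le2^{11}/\eps$ and $\lambda\le12\min\{L,\log(1/\eps)\}$.
\end{proof}

Say that a sequential code can be \emph{terminated with $r$ bits} if one can append to each $C(u)$ a word of at most $r$ bits, depending on $u$, so that the resulting mapping is injective on $\mathcal A$. Theorem~\ref{thm:main} determines the required number of such bits up to an additive constant.

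\begin{corollary}[Termination bits]\label{cor:termination}
Let $0<\eta\le\eps\le1/2$. Let $r(\eps,\eta)$ be the least $r\ge0$ such that every finite memoryless source with $p_{\max}\le\eps$ has a sequential code that can be terminated with $r$ bits and has asymptotic redundancy at most $\eta$ per symbol. Then
\[
r(\eps,\eta)=\log\log\frac1\eta-\log\log\frac1\eps+O(1),
\]
with an absolute implied constant.
\end{corollary}

\begin{proof}
Put $x:=\log(1/\eta)/\log(1/\eps)\ge1$. A code of ambiguity $L=2^r$ can be terminated by the $r$-bit index of $u$ among the preimages of $C(u)$. For $r=\lceil\log x\rceil$, the splitting code has redundancy at most $\log(1+\eps^{2L})\le\eps^L\le\eta$.

Conversely, a code that can be terminated with $r$ bits has ambiguity $2^{r+1}$. Since $\eps\le1/2$, Theorem~\ref{thm:main} gives $\rho_L^*(\eps)\ge\eps^{AL}$ for an absolute constant $A$. Hence $A2^{r+1}\ge x$.
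\end{proof}

\begin{remark}[What is not determined]
The constant $c$ obtained above is very small, and we have not found the leading constant of $\rho_1^*(\eps)$. For fixed $\eps\le1/2$ and $L\to\infty$, the bounds \eqref{eq:main} show that the decay is exponential but do not identify its exact rate.
\end{remark}

\end{document}
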